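# A Central Limit Converse for Unconditional Incremental Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unconditional incremental refinement, a source is encoded into many low-rate descriptions, each nearly optimal on its own. Under mild conditions, independent encodings are also nearly optimal jointly when the sum rate vanishes. At a fixed sum rate they generally suffer a loss, and we ask whether a joint design can lose less.

We prove a converse for memoryless sources with a finite exponential moment and block codes of bounded sum rate. Suppose that, up to a vanishing total relative entropy per sample, each description alone changes the source distribution by uniformly small exponential tilts of the samples. Then, asymptotically, no subset of the descriptions outperforms Gaussian test channels with independent noises, time sharing and the same rates. This holds under every bounded or quadratic distortion measure.

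Exact limits follow when the individual rates and the total excess marginal rate vanish and the sum rate is $R$ nats. For the equiprobable binary source with Hamming distortion, the least central distortion is $Q(\sqrt{2R})$. For a class of strictly sub-Gaussian unit-variance sources, including the uniform source, the least mean squared error is the lower convex envelope of the MMSE function, evaluated at signal-to-noise ratio $2R$. The latter formula also holds for every unit-variance source with an exponential moment, if the descriptions instead attain the zero-rate slope of the additive rate-distortion function with reproductions of vanishing amplitude.

## I. Introduction

A description of a memoryless source $X$ with distortion $D_j$ needs a rate of at least $R_X(D_j)$, where $R_X$ is the rate-distortion function (RDF). For $K$ descriptions of rates $R_1,\dots,R_K$, the total excess marginal rate is

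$$\sum_{j=1}^K\big[R_j-R_X(D_j)\big].\tag{1}$$

A basic case of the multiple descriptions problem [1] asks how good the descriptions can be together when (1) is negligible.

For a Gaussian source and mean squared error (MSE), the answer follows from Ozarow [2] and Wang and Viswanath [3]. For other sources, tight two-description results are known in different regimes, such as no excess *sum* rate [4] and high resolution [5]. Zhang and Berger [6] studied the case where (1) vanishes, and obtained bounds that are close but distinct for the binary source. Song, Shao and Chen [7] gave a lower bound on the sum rate for any number of descriptions.

One obstacle to a tight converse is that structure shared by the codebooks can help. Brolin, Chen and Liu [8] gave an example without excess marginal rate in which a common layer improves on the region of [1]. They also showed that the Zhang–Berger region is not tight in general. Algebraic codes give further gains with three or more descriptions [9].

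Østergaard and Zamir [10] considered the low-resolution regime through the test channels $Y_j=\sqrt\gamma X+N_j$, which define the additive RDF (ARDF) [11] with Gaussian noise. They showed that for fixed $K$ and $\gamma\to0$, independent encodings are jointly ARDF optimal to first order. With Erez [12], they extended this observation to other test channels and used feedback to reach positive rates. Without feedback, a positive sum rate $R$ requires $K\to\infty$. For a unit-variance source, the $K$ channels then merge into a single Gaussian channel of signal-to-noise ratio $2R$.

In this paper we show that this Gaussian limit binds arbitrary block codes, provided that each description is efficient and moves each sample's posterior only slightly (Theorem 3). Nothing is assumed about the dependence between the descriptions, so common layers, correlated quantization noises and algebraic codebooks are covered. For the binary symmetric source with Hamming distortion, and for a class of strictly sub-Gaussian sources with MSE, the hypotheses hold whenever the individual rates and (1) vanish at bounded sum rate. In these cases we obtain the exact limiting distortions (Theorems 4 and 5). For example, if one bit per sample is split into many individually optimal descriptions of fair coin flips, the best joint decoder errs on about 12% of the samples. We are not aware of an earlier tight converse in this regime for these sources.

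## II. Background

Logarithms are natural. The source has i.i.d. samples in $\mathbb R^r$ with law $P$, zero mean and nonsingular covariance $\Sigma$. We assume throughout that $\mathbb Ee^{a|X|}<\infty$ for some $a>0$. Hence

$$\Lambda(\theta)\triangleq\ln\mathbb Ee^{\theta\cdot X}=\tfrac12\theta^T\Sigma\theta\,\big(1+O(|\theta|)\big),\qquad\theta\to0.\tag{2}$$

A block is $\mathbf X=(X_1,\dots,X_n)$, and $\langle\cdot,\cdot\rangle$ is the inner product of blocks. The symbols $\bar{\mathbb E}$ and $\bar{\mathbb P}$ include an average over the sample index $i$. Norms of blocks and matrices are Euclidean.

### A. The Gaussian Test Channel

Fix a distortion measure $d(x,v)\ge0$, measurable in $x$. For a matrix $\Gamma\succeq0$ and standard Gaussian noise $N$, let

$$\rho(\Gamma)=\mathbb E\inf_v\mathbb E\big[d(X,v)\,\big|\,\Gamma^{1/2}X+N\big].$$

If $d$ is bounded, then $\rho$ is bounded and uniformly continuous. Indeed, the laws of $\Gamma^{1/2}x+N$ and $\Gamma'^{1/2}x+N$ are within $|(\Gamma^{1/2}-\Gamma'^{1/2})x|$ in $L^1$.

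For a real unit-variance source and MSE, we write $\rho(\gamma)=\mathrm{mmse}(\gamma)$. Its lower convex envelope on $[0,\infty)$ is denoted by $\underline{\mathrm{mmse}}$. The ARDF is the curve $D=\mathrm{mmse}(\gamma)$, $R=I(X;\sqrt\gamma X+N)$. At zero rate it is tangent to the line $R=(1-D)/2$ [10], [13].

### B. Multiple Descriptions

A code consists of finite-valued, possibly randomized, functions $M_1,\dots,M_K$ of $\mathbf X$. Their rates are $R_j=H(M_j)/n$. For $A\subseteq\{1,\dots,K\}$, let $R_A=\sum_{j\in A}R_j$. Let $D_A^*$ be the infimum of $\bar{\mathbb E}\,d(X_i,\hat X_i)$ over all decoders of $(M_j)_{j\in A}$.

A *family* is a sequence of codes indexed by $\nu$, where $n$ and $K$ may depend on $\nu$ in any way. Unless stated otherwise, limits refer to $\nu\to\infty$.

We use two known results. The first is the case of conditionally independent test channels in the inner bound of Venkataramani, Kramer and Goyal.

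**Theorem 1** ([14]). *Let $X,\Theta,Y_1,\dots,Y_K$ be finite-valued, with $\Theta$ independent of $X$ and the $Y_j$ conditionally independent given $(X,\Theta)$. Fix an estimator $f_A(\Theta,Y_A)$ for each $A$. For every $\delta>0$ there is a code with $R_j\le I(X;Y_j|\Theta)+\delta$ whose decoders apply $f_A$ letter by letter and have distortions at most $\mathbb E\,d(X,f_A)+\delta$.*

**Theorem 2** (Marton [15]; see also [16, Ch. 8]). *Any law $\mu$ on $(\mathbb R^r)^n$ can be coupled with $P^n$ so that the expected number of differing samples is at most $\sqrt{nD(\mu\|P^n)/2}$.*

## III. Incremental Refinements

### A. The Defect of a Description

A *score* for description $j$ is a function $\boldsymbol\theta_j=(\theta_{j1},\dots,\theta_{jn})\in(\mathbb R^r)^n$ of $M_j$, with every $\Lambda(\theta_{ji})$ finite. Its *defect* is

$$e_j=R_j-\bar{\mathbb E}\big[\theta_{ji}\cdot X_i-\Lambda(\theta_{ji})\big].\tag{3}$$

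In terms of the tilted laws $P_\theta(dx)=e^{\theta\cdot x-\Lambda(\theta)}P(dx)$,

$$ne_j=H(M_j|\mathbf X)+\mathbb E\,D\Big(P_{\mathbf X|M_j}\,\Big\|\,\prod_iP_{\theta_{ji}}\Big).$$

A small defect thus means that nearly all the rate is spent on tilting the individual samples. Any finite alphabet can be placed on the vertices of a simplex, and then every law of full support is a tilt.

For values $m$ of positive probability, define

$$\omega_j(m)=\mathbb P(M_j=m)\,e^{-\sum_i\Lambda(\theta_{ji}(m))},\qquad G_j(m|\mathbf x)=\frac{\omega_j(m)e^{\langle\boldsymbol\theta_j(m),\mathbf x\rangle}}{Z_j(\mathbf x)},$$

where $Z_j$ is the normalizer. This is a likelihood encoder in the sense of [17].

**Lemma 1.** *For every score, $0\le\mathbb E[-\ln G_j(M_j|\mathbf X)]\le ne_j$.*

### B. The Converse

Given scores, let $\Theta=(\Theta_1,\dots,\Theta_K)$ have the law of $(\theta_{1i},\dots,\theta_{Ki})$ at a uniformly random index $i$. Take $\Theta$ *independent* of $X\sim P$, so that it is a time-sharing variable. Let

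$$Y_j=\Theta_j\cdot X+N_j,\qquad j=1,\dots,K,\tag{4}$$

with independent standard Gaussian noises. Channel $j$ needs the rate $I(X;Y_j|\Theta)\le\frac12\mathbb E\,\Theta_j^T\Sigma\Theta_j$. The least distortion attainable from $(\Theta,Y_A)$ is $\mathbb E\rho(\sum_{j\in A}\Theta_j\Theta_j^T)$.

**Theorem 3.** *Consider a family with bounded sum rate. Suppose that it has scores satisfying*

$$\sum_je_j\to0\qquad\text{and}\qquad\tau\triangleq\max_{j,i,m}|\theta_{ji}(m)|\to0.\tag{5}$$

*Then*

$$\sum_j\Big|R_j-\tfrac12\mathbb E\,\Theta_j^T\Sigma\Theta_j\Big|\to0.\tag{6}$$

*Moreover, for every bounded distortion measure and for $d(x,v)=|x-v|^2$,*

$$D_A^*\ge\mathbb E\,\rho\Big(\sum_{j\in A}\Theta_j\Theta_j^T\Big)-o(1),\qquad\text{uniformly in }A.\tag{7}$$

The channels (4) do not depend on $A$ or on $d$. One set of Gaussian test channels is therefore asymptotically at least as good as the code at all $2^K-1$ decoders.

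**Remark 1.** Neither condition in (5) can be dropped. Take the equiprobable source on $\{\pm1\}$, split the block into $K$ parts, and let $M_j$ be the $j$th part. The central distortion is zero at sum rate $\ln2$, which (6) and (7) would forbid. Zero scores satisfy the second condition. Scores equal to $\lambda X_i$ on part $j$ and zero elsewhere satisfy the first as $\lambda\to\infty$.

### C. Quadratic Distortion

Call a family *incremental* if $\max_jR_j\to0$ and $\sum_jR_j$ is bounded. From now on, description $j$ has a side decoder with outputs $\hat X_{ji}$ and distortion $D_j$, no worse than that of the best constant.

Let $X$ be real with unit variance. The descriptions attain the zero-rate slope of the ARDF if

$$\sum_j\Big|R_j-\frac{1-D_j}2\Big|\to0.\tag{8}$$

We use either of the following assumptions.

* **(i) Small reproductions:** $\max_{j,i,m}|\hat X_{ji}(m)|\to0$.
* **(ii) Strictly sub-Gaussian source:** $\sup_{|s|\ge h}\Lambda(s)/s^2<\frac12$ for every $h>0$.

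Assumption (i) restricts only the code, and allows Laplacian and Gaussian mixture sources. Assumption (ii) restricts only the source. It holds for the uniform law on an interval or on a finite arithmetic progression, since there $\Lambda(s)=\sum_k\ln(1+s^2/z_k^2)$ with real $z_k$. Under (ii), an incremental family satisfies (8) if and only if the excess marginal rate (1) vanishes, as shown in the Appendix.

By *gains* we mean finite-valued nonnegative random vectors $(\gamma_1,\dots,\gamma_K)$, one for each $\nu$, whose largest possible entry tends to zero and for which $\sum_j\mathbb E\gamma_j$ is bounded. Put $\gamma_A=\sum_{j\in A}\gamma_j$.

**Theorem 4.** *Let $X$ be real with unit variance, and let $d$ be the squared error.*

*(a) If an incremental family satisfies (8), and (i) or (ii) holds, then there are gains with $\sum_j|\mathbb E\gamma_j-2R_j|\to0$ such that, uniformly in $A$,*

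$$D_A^*\ge\mathbb E\,\mathrm{mmse}(\gamma_A)-o(1)\ge\underline{\mathrm{mmse}}(2R_A)-o(1).$$

*(b) For any gains, there is an incremental family satisfying (8), (i) and $\sum_j|\mathbb E\gamma_j-2R_j|\to0$, with $D_A^*\le\mathbb E\,\mathrm{mmse}(\gamma_A)+o(1)$ uniformly in $A$.*

*Consequently, under either assumption, the least limiting central distortion of incremental families that satisfy (8) and have sum rate tending to $R$ is $\underline{\mathrm{mmse}}(2R)$.*

**Remark 2.** If $\mathrm{mmse}$ is convex, the constant gains $\gamma_j=2R_j$ are optimal for all subsets at once. This is the scheme of [10]. Its central distortion is that of the ARDF at $\gamma=2R$. By the I-MMSE relation [13], its sum rate exceeds the ARDF by $\frac12\int_0^{2R}(1-\mathrm{mmse}(\gamma))\,d\gamma$. No family covered by part (a) can reduce this loss.

### D. Hamming Distortion

For the binary symmetric source, time sharing is not needed. Let $Q$ be the standard Gaussian tail function.

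**Theorem 5.** *Let $X$ be equiprobable on $\{\pm1\}$, with Hamming distortion. Every incremental family for which (1) vanishes satisfies*

$$D_A^*\ge Q\big(\sqrt{2R_A}\big)-o(1),\qquad\text{uniformly in }A.$$

*Conversely, any rates with vanishing maximum and bounded sum can be realized, up to $o(1)$ in total, by such a family that meets this bound for all $A$ simultaneously.*

In particular, let $D_K(R)$ be the least central distortion achievable by $K$ descriptions of rate $R/K$ with no excess marginal rate. Then

$$\lim_{K\to\infty}D_K(R)=Q\big(\sqrt{2R}\big).$$

**Remark 3.** These results do not cover a nonvanishing total excess rate. Nor do they cover RDF-optimal descriptions of bursty sources, which rely on rare large reproductions.

### E. Two Lemmas Behind the Converse

By Lemma 1, the code is close in relative entropy to $K$ independent likelihood encoders. This alone does not control the distortion, since a divergence of $o(n)$ can change the joint statistics of the codewords completely. We therefore construct a sequential random encoder that performs as well as the code. Seen from a single sample, it is nearly an experiment of the following kind.

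An *adaptive tilt experiment* observes $x\in\mathbb R^r$ through finite-valued $W_1,\dots,W_L$, with

$$\mathbb P_x(w_l|w_{<l})=\frac{q_l(w_l|w_{<l})\,e^{\Delta_l\cdot x}}{z_l(x|w_{<l})},\qquad\Delta_l=\Delta_l(w_{\le l})\in\mathbb R^r.$$

The kernels $q_l$ are arbitrary. For $0\le d\le1$, write $g=1-d$ and $\varphi=1-\rho$.

**Lemma 2.** *For all $\alpha,B>0$ there is $b>0$ with the following property. For every adaptive tilt experiment of any length, every decision $v(W)$, and every $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le B$,*

$$\mathbb E\Big[g(X,v(W))\,\mathbf 1\Big\{\max_l|\Delta_l|\le b,\ \sum_l\Delta_l\Delta_l^T\preceq\Gamma+bI\Big\}\Big]\le\varphi(\Gamma)+\alpha.$$

The proof is a local asymptotic normality argument in the manner of Le Cam [18]. In differential privacy, such experiments appear as adaptive compositions of exponential mechanisms [19], and a related central limit theorem is proved in [20].

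Our sequential encoder loses a large factor at each step, so it cannot take $K$ steps. We merge the descriptions into $L+1$ random groups, with $L$ fixed while $\nu\to\infty$. A tiny initial group is revealed, in the spirit of wringing [4]. Each later group is centered using the earlier ones, which removes any part common to many descriptions.

Fix an even $L\ge12$. Put $u_L=L/6$, and define $u_{l-1}>0$ by $u_{l-1}^2+u_{l-1}=u_l^2$. Let

$$\bar p_l=(u_l/u_L)^2,\qquad p_0=\bar p_0,\qquad p_l=\bar p_l-\bar p_{l-1}.$$

Draw i.i.d. labels $J_1,\dots,J_K\in\{0,\dots,L\}$ with law $(p_l)$, independently of the source and the messages. For $l\ge1$, put

$$\xi_l(J)=\mathbf 1\{J=l\}-\frac{p_l}{\bar p_{l-1}}\mathbf 1\{J<l\},\qquad\Delta_{li}=\sum_j\xi_l(J_j)\theta_{ji}.$$

Also put

$$\Gamma_i=\sum_j\theta_{ji}\theta_{ji}^T,\qquad\hat\Gamma_i=\frac1{p_0}\sum_{j:J_j=0}\theta_{ji}\theta_{ji}^T,$$

$$c_i=L\sqrt{1+\operatorname{tr}\hat\Gamma_i},\qquad\tilde\Delta_{li}=\Delta_{li}\mathbf 1\{|\Delta_{li}|\le c_i\}.$$

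For $b,B>0$, define the event

$$\mathcal G_i=\Big\{\operatorname{tr}\hat\Gamma_i\le B,\ \max_l|\tilde\Delta_{li}|\le b,\ \sum_l\tilde\Delta_{li}\tilde\Delta_{li}^T\preceq\hat\Gamma_i+bI\Big\}.$$

**Lemma 3.** *Suppose that $\tau\to0$ and $\bar{\mathbb E}\operatorname{tr}\Gamma_i\le t$ for a constant $t$. Then:*

*(a) $p_0\le2^{-2^{L/2}}$.*

*(b) $\bar{\mathbb E}\operatorname{tr}\hat\Gamma_i\le t$, and $\bar{\mathbb E}\|\hat\Gamma_i-\Gamma_i\|\to0$ for fixed $L$.*

*(c) $\limsup_\nu\bar{\mathbb E}|\Delta_{li}-\tilde\Delta_{li}|^2\le2(1+t)\sqrt{2r}\,e^{-L^2/(16r)}$ for each $l$.*

*(d) $\limsup_{L\to\infty}\limsup_\nu\bar{\mathbb P}(\mathcal G_i^c)\le t/B$.*

## Appendix

### Proof of Lemma 1

By definition, $\mathbb E[-\ln G_j(M_j|\mathbf X)]=ne_j+\mathbb E\ln Z_j(\mathbf X)$. Since $\mathbb EZ_j(\mathbf X)=1$, Jensen's inequality gives the upper bound. The lower bound holds because $G_j\le1$. ∎

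### Proof of Lemma 2

Suppose not. Then there are counterexamples with $b\to0$ and $\Gamma\to\Gamma_\infty$, and limits in this proof are taken along them. Fix $\beta>0$ and put $\Gamma'=\Gamma_\infty+2\beta I$. Eventually $\Gamma+bI\preceq\Gamma'-\beta I$. Let $\mathcal G$ be the set of paths of positive probability on which the indicator equals one.

Condition each $q_l$ on $\{|\Delta_l|\le b\}$. At a node where this event has probability zero, set $\Delta_l=0$ instead. For every $x$, this can only increase the probability of a path in $\mathcal G$. We may therefore assume that $|\Delta_l|\le b$ always.

Let $\mu_l$, $V_l$ and $C_l\preceq V_l$ be the mean, second moment matrix and covariance of $\Delta_l$ under $q_l$. These are functions of $W_{<l}$. Taylor expansion gives, uniformly for $x$ in bounded sets,

$$\ln z_l(x)=\mu_l\cdot x+\tfrac12x^TC_lx+O(b\operatorname{tr}V_l).\tag{9}$$

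Let $\kappa$ be the largest $l\in\{0,\dots,L\}$ with $V_1+\dots+V_l\preceq\Gamma'$, and let $\kappa'=\min(\kappa+1,L)$. The events $\{l\le\kappa\}$ and $\{l\le\kappa'\}$ are determined by $W_{<l}$. Also $\sum_{l\le\kappa'}\operatorname{tr}V_l\le\operatorname{tr}\Gamma'+b^2$.

Under $\mathbb P_0$, the matrix $U=\sum_{l\le\kappa'}(\Delta_l\Delta_l^T-V_l)$ is a sum of martingale differences. Hence $\mathbb E_0\|U\|^2\le b^2(\operatorname{tr}\Gamma'+b^2)\to0$. The likelihood ratio of $\mathbb P_x$ to $\mathbb P_0$ up to time $\kappa'$ has second moment

$$\mathbb E_{2x}\prod_{l\le\kappa'}\frac{z_l(2x)}{z_l(x)^2},$$

which is bounded for fixed $x$ by (9). On $\mathcal G\cap\{\kappa<L\}$ we have $\|U\|\ge\beta$. The Cauchy–Schwarz inequality thus gives

$$\mathbb P_x(\mathcal G,\ \kappa<L)\to0\qquad\text{for every }x.\tag{10}$$

Now observe $W_{\le\kappa}$ together with $Y=C^{1/2}x+N$, where $C=\Gamma'-\sum_{l\le\kappa}C_l\succeq0$. By (9), the likelihood ratio of this observation relative to $x=0$ is

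$$\exp\big(S\cdot x-\tfrac12x^T\Gamma'x+O(b)\big),\qquad S=\sum_{l\le\kappa}(\Delta_l-\mu_l)+C^{1/2}Y.$$

The error term is uniform over paths and bounded $x$. Since the ratio has mean one, $\mathbb E_0e^{S\cdot x}\to e^{x^T\Gamma'x/2}$ for all $x$. Thus, under $\mathbb P_0$, $S$ converges in law to $\mathcal N(0,\Gamma')$, and $\mathbb E_0e^{h|S|}$ is bounded for each $h$.

On $\{\kappa=L\}$, the decision is a function of this observation. By (10) and dominated convergence, the expectation in the lemma is at most

$$\mathbb P(|X|>h)+e^{O(b)}\,\mathbb E_0f_h(S)+o(1),$$

where

$$f_h(s)=\sup_v\int_{|x|\le h}g(x,v)\,e^{s\cdot x-x^T\Gamma'x/2}P(dx).$$

The function $f_h$ is convex and bounded by $e^{h|s|}$. It is therefore continuous, and $\mathbb E_0f_h(S)$ converges to its mean under $\mathcal N(0,\Gamma')$. By Bayes' rule, that mean is at most $\varphi(\Gamma')$. Letting $h\to\infty$ and $\beta\to0$ bounds the limit superior by $\varphi(\Gamma_\infty)$. The counterexamples have limit inferior at least $\varphi(\Gamma_\infty)+\alpha$, a contradiction. ∎

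### Proof of Lemma 3

(a) If $u_{l-1}\ge\frac12$, then $u_l-u_{l-1}=(1+\sqrt{1+1/u_{l-1}})^{-1}>\frac13$. Since $u_L=L/6$, this forces $u_{L/2}<\frac12$. Now use $u_{l-1}\le u_l^2$ repeatedly, and note that $p_0\le u_0$.

For the remaining parts, note that each $\xi_l$ has mean zero. They are uncorrelated, because $\xi_l$ is constant on the support of $\xi_k$ when $k<l$. Since $p_l=u_{l-1}/u_L^2$, their variances satisfy

$$\sigma_l^2=p_l+\frac{p_l^2}{\bar p_{l-1}}=p_l+\frac{36}{L^2}\le\frac9L,\qquad\sum_l\sigma_l^2=1-p_0+\frac{36}L.$$

The bound $\xi^*=\max_{l,J}|\xi_l(J)|$ depends only on $L$. Condition on all messages, fix $i$, and put $\gamma=\operatorname{tr}\Gamma_i$. Only the labels remain random.

(b) We have $\mathbb E\hat\Gamma_i=\Gamma_i$. Both $\mathbb E\|\hat\Gamma_i-\Gamma_i\|^2$ and $\operatorname{var}(\operatorname{tr}\hat\Gamma_i)$ are at most $\sum_j|\theta_{ji}|^4/p_0\le\tau^2\gamma/p_0$. Averaging proves (b).

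(c) Take $\nu$ so large that $L\xi^*\tau\le1$. Expanding the fourth moment of a sum of independent centered vectors gives

$$\mathbb E|\Delta_{li}|^4\le3\sigma_l^4\gamma^2+(\xi^*\tau)^2\gamma\le4(1+\gamma)^2.\tag{11}$$

By Chebyshev's inequality, $1+\operatorname{tr}\hat\Gamma_i\ge(1+\gamma)/2$ except with probability at most $\tau^2/p_0$. When this holds, $|\Delta_{li}|>c_i$ implies that some component of $\Delta_{li}$ exceeds $y=L\sqrt{(1+\gamma)/(2r)}$ in modulus. For each component, Bernstein's inequality bounds the probability of this by

$$2\exp\Big(-\frac{y^2}{2\sigma_l^2\gamma+2\xi^*\tau y/3}\Big)\le2e^{-L^2/(8r)}.$$

Thus $\mathbb P(|\Delta_{li}|>c_i)\le2re^{-L^2/(8r)}+\tau^2/p_0$. Combine this with (11) by Cauchy–Schwarz, and average.

(d) By (b) and Markov's inequality, $\bar{\mathbb P}(\operatorname{tr}\hat\Gamma_i>B)\le t/B$. It suffices to verify the other two conditions with $\Delta$ in place of $\tilde\Delta$. Since $\gamma$ has bounded mean, it also suffices to do so uniformly for $\gamma$ in bounded sets.

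By (11), $\sum_l\mathbb E|\Delta_{li}|^4=O(1/L)+o(1)$, which handles the maximum. The matrix $\sum_l\Delta_{li}\Delta_{li}^T$ has mean $(\sum_l\sigma_l^2)\Gamma_i$. For a unit vector $u$, the variables $\zeta_l=u\cdot\Delta_{li}$ are uncorrelated. Moreover,

$$\operatorname{cov}(\zeta_k^2,\zeta_l^2)=2(\mathbb E\zeta_k\zeta_l)^2+\operatorname{cum}(\zeta_k,\zeta_k,\zeta_l,\zeta_l).$$

The cumulant is additive over $j$, so it is $O((\xi^*)^4\tau^2\gamma)$. Hence $\operatorname{var}(\sum_l\zeta_l^2)=O(1/L)+o(1)$. Finitely many $u$ determine a symmetric matrix, so $\sum_l\Delta_{li}\Delta_{li}^T-\Gamma_i$ tends to zero in probability in the iterated limit. Together with (b), this proves (d). ∎

### Proof of Theorem 3

**Step 1: The rates.** Put $a_j=\frac12\bar{\mathbb E}\,\theta_{ji}^T\Sigma\theta_{ji}$. For $s\in[\frac12,\frac32]$ and large $\nu$, the score $s\boldsymbol\theta_j$ has nonnegative defect by Lemma 1. With (2) and (3), this gives

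$$R_j\ge s(R_j-e_j+a_j)-s^2a_j-C\tau a_j,$$

where $C$ depends only on $P$. Taking $s=1\pm h$ with $0<h\le\frac12$ yields

$$|R_j-a_j|\le(h+C\tau/h)\,a_j+2e_j/h.$$

The choice $h=\frac12$ shows that $\sum_ja_j$ is bounded. Summing over $j$, and letting $\nu\to\infty$ and then $h\to0$, proves (6). Since $\Sigma$ is nonsingular, we also get $\bar{\mathbb E}\operatorname{tr}\Gamma_i\le t$ for some constant $t$.

The hypotheses are inherited by the descriptions in any sequence of subsets $A_\nu$. It is therefore enough to prove (7) for the full set. Suppose first that $d$ is bounded, and scale it to $[0,1]$. For arbitrary decoders $\hat X_i$, we must show that

$$\limsup_\nu\big[\bar{\mathbb E}\,g(X_i,\hat X_i)-\bar{\mathbb E}\,\varphi(\Gamma_i)\big]\le0.\tag{12}$$

Fix $\alpha,B>0$, take $b$ from Lemma 2, and form the groups of Section III-E. Note that $b$ does not depend on $L$. Call a nonnegative quantity *negligible* if its limit superior in $\nu$ tends to zero as $L\to\infty$.

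**Step 2: Likelihood encoders for the groups.** Let $T$ consist of all the labels and the messages of group $0$. For $l\ge1$, let $W_l=(M_j)_{j:J_j=l}$, and let $w_l$ range over the full product of the corresponding message sets. Extend the decoder arbitrarily to tuples that never occur.

The quantities $\hat\Gamma_i$ and $c_i$ are functions of $T$. The blocks $\boldsymbol\Delta_l=(\Delta_{li})_i$ and $\tilde{\boldsymbol\Delta}_l=(\tilde\Delta_{li})_i$ are functions of $(T,w_{\le l})$. The difference $\boldsymbol\Delta_l-\sum_{j:J_j=l}\boldsymbol\theta_j$ does not depend on $w_l$. Hence, as a function of $w_l$,

$$\prod_{j:J_j=l}G_j(m_j|\mathbf x)\ \propto\ e^{\langle\boldsymbol\Delta_l,\mathbf x\rangle}\prod_{j:J_j=l}\omega_j(m_j).\tag{13}$$

Given $(T,w_{<l})$, call $w_l$ *admissible* if $\|\boldsymbol\Delta_l-\tilde{\boldsymbol\Delta}_l\|\le L^{-4L}\sqrt n$. Let $\mathcal E$ be the event that the true $W_1,\dots,W_L$ are all admissible. By Lemma 3(c) and Markov's inequality, $\mathbb P(\mathcal E^c)$ is negligible, because $L^{8L+1}e^{-L^2/(16r)}\to0$.

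Define the probability kernel

$$\tilde G_l(w_l|\mathbf x,T,w_{<l})\ \propto\ e^{\langle\tilde{\boldsymbol\Delta}_l,\mathbf x\rangle}\prod_{j:J_j=l}\omega_j(m_j)$$

on the admissible values, or on all values if none is admissible. Comparing numerators and normalizers with (13) shows that, on $\mathcal E$,

$$\ln\tilde G_l(W_l|\mathbf X,T,W_{<l})\ge\sum_{j:J_j=l}\ln G_j(M_j|\mathbf X)-2L^{-4L}\sqrt n\,\|\mathbf X\|.\tag{14}$$

**Step 3: A backward recursion.** Put $\eta=L^{-3}$ and $s_l=\eta^{L+1-l}$ for $0\le l\le L$. For all $\mathbf x\in(\mathbb R^r)^n$, define

$$F_L(\mathbf x,T,w)=\sum_ig\big(x_i,\hat x_i(T,w)\big)\,\mathbf 1_{\mathcal G_i}(T,w),$$

$$F_{l-1}(\mathbf x,T,w_{<l})=\frac1{s_l}\ln\sum_{w_l}\tilde G_l(w_l|\mathbf x,T,w_{<l})\,e^{s_lF_l(\mathbf x,T,w_{\le l})}.\tag{15}$$

Nested averages with increasing exponents are familiar from the Parisi recursion for spin glasses [21]. Here their purpose is to make $s_lF_l$ insensitive to any single sample.

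Clearly $0\le F_l\le n$. Suppose that $\mathbf x$ and $\mathbf x'$ differ only at $i$. Then $F_L$ changes by at most $1$. Each $\ln\tilde G_l$ changes by at most $2c_i|x_i-x_i'|$ on its support, which does not depend on $\mathbf x$. Backward induction in (15) gives, for $0\le l\le L$,

$$s_l|F_l(\mathbf x)-F_l(\mathbf x')|\le s_l+2c_i|x_i-x_i'|\sum_{k>l}\frac{s_l}{s_k}\le4\eta\,(1+c_i|x_i-x_i'|).\tag{16}$$

Keeping only the true message in (15) gives $F_{l-1}\ge F_l+s_l^{-1}\ln\tilde G_l$. Since $\ln\tilde G_l\le0$ and $s_l^{-1}\le L^{3L}$, we get $F_0\ge F_L+L^{3L}\sum_l\ln\tilde G_l$ on $\mathcal E$. Off $\mathcal E$ we use $F_0\ge0$. By (14) and Lemma 1,

$$\frac1n\mathbb EF_0(\mathbf X,T)\ge\bar{\mathbb E}\,g(X_i,\hat X_i)-\bar{\mathbb P}(\mathcal G_i^c)-\mathbb P(\mathcal E^c)-L^{3L}\sum_je_j-2L^{1-L}\sqrt{\operatorname{tr}\Sigma}.\tag{17}$$

The last three terms are negligible.

**Step 4: Making group 0 independent of the source.** The labels are independent of the source and the messages, so $I(\mathbf X;T)\le np_0\sum_jR_j$. Apply Theorem 2 to the law of $\mathbf X$ given each value of $T$, and use Jensen's inequality. We obtain $\mathbf X'\sim P^n$, independent of $T$, with

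$$\epsilon\triangleq\bar{\mathbb P}(X_i\ne X_i')\le\Big(\frac{p_0}2\sum_jR_j\Big)^{1/2}.$$

Change the samples one at a time and apply (16) with $l=0$. Hölder's inequality with exponents $2,4,4$ and Lemma 3(b) give

$$\frac1n\mathbb E|F_0(\mathbf X,T)-F_0(\mathbf X',T)|\le4L^{3L}\Big(\epsilon+2L\sqrt{1+t}\,(\mathbb E|X|^4)^{1/4}\epsilon^{1/4}\Big).\tag{18}$$

This is negligible, because $p_0$ is doubly exponentially small by Lemma 3(a).

**Step 5: The sequential encoder.** Given $(\mathbf X',T)$, draw $W_1',\dots,W_L'$ successively from the kernels

$$\pi_l=\tilde G_l\,e^{s_l(F_l-F_{l-1})}.$$

These are normalized by (15). Since $\mathbb E_{\pi_l}F_l-F_{l-1}=D(\pi_l\|\tilde G_l)/s_l\ge0$,

$$\mathbb EF_L(\mathbf X',T,W')\ge\mathbb EF_0(\mathbf X',T).\tag{19}$$

Fix $i$, and condition on $T$ and $(X_k')_{k\ne i}$. The sample $X_i'$ still has law $P$. If $\operatorname{tr}\hat\Gamma_i>B$, the $i$th term of $F_L$ is zero. Otherwise, let $q_l$ be $\pi_l$ evaluated at $x_i=0$. At $x_i=x$,

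$$\pi_l\ \propto\ q_l\exp\Big(\tilde\Delta_{li}\cdot x+s_l\big[F_l|_{x_i=x}-F_l|_{x_i=0}\big]\Big).$$

Compare this with the adaptive tilt experiment with kernels $q_l$ and tilts $\tilde\Delta_{li}$. By (16), each $\pi_l$ is at most $e^{8\eta(1+c_i|x|)}$ times the corresponding kernel of that experiment. The two laws of the whole path are therefore within

$$8L\eta\,(1+c_i|x|)\le8L^{-2}\big(1+L\sqrt{1+B}\,|x|\big)$$

in total variation. The mean of this bound under $P$ is $O(1/L)$. Apply Lemma 2 with $\Gamma=\hat\Gamma_i$, which is fixed by the conditioning, and average. The result is

$$\frac1n\mathbb EF_L(\mathbf X',T,W')\le\bar{\mathbb E}\,\varphi(\hat\Gamma_i)+\alpha+O(1/L).\tag{20}$$

By Lemma 3(b) and uniform continuity, $\hat\Gamma_i$ may be replaced by $\Gamma_i$ in (20) at a cost $o(1)$. Combine (17)–(20), and let $\nu\to\infty$ and then $L\to\infty$. By Lemma 3(d), the left side of (12) is at most $\alpha+t/B$. Since $\alpha$ and $B$ were arbitrary, (12) follows.

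**Step 6: Squared error.** Let $\rho_C$ correspond to the distortion $\min(|x-v|^2,C)$. For any law of finite variance, $\inf_v\mathbb E\min(|X-v|^2,C)$ increases to the variance as $C\to\infty$. Indeed, near-minimizers stay bounded, and Fatou's lemma applies along a convergent subsequence. Applying this to the posteriors gives $\rho_C\uparrow\rho$.

Each $\rho_C$ is continuous. The function $\rho$ is upper semicontinuous, being the infimum over bounded estimators of risks that are continuous in $\Gamma$. By Dini's theorem, the convergence is uniform on $\{\operatorname{tr}\Gamma\le B\}$. Finally, $\rho\le\operatorname{tr}\Sigma$ and $\bar{\mathbb P}(\operatorname{tr}\Gamma_i>B)\le t/B$. Thus (7) for the bounded measures implies (7) for the squared error. ∎

### Proof of Theorem 4

**Part (a) under (i).** By (2), there is $\varepsilon\to0$, $\varepsilon\ge0$, such that $\Lambda(s)\le(1+\varepsilon)s^2/2$ whenever $|s|\le\max|\hat X_{ji}|$. Take $\theta_{ji}=\hat X_{ji}/(1+\varepsilon)$. Since $1-D_j=\bar{\mathbb E}[2\hat X_{ji}X_i-\hat X_{ji}^2]$,

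$$0\le e_j\le R_j-\frac{1-D_j}{2(1+\varepsilon)}.\tag{21}$$

So (8) and the bounded sum rate imply (5).

**Part (a) under (ii).** Let $\mu_{ji}=\mathbb E[X_i|M_j]$, so that $\bar{\mathbb E}\mu_{ji}^2\ge1-D_j$. Lemma 1 with the score $\mu_{ji}$ gives $R_j\ge\bar{\mathbb E}[\mu_{ji}^2-\Lambda(\mu_{ji})]$. Therefore

$$\sum_j\bar{\mathbb E}\Big[\frac{\mu_{ji}^2}2-\Lambda(\mu_{ji})\Big]\le\sum_j\Big(R_j-\frac{1-D_j}2\Big)\to0.$$

By (ii), the integrand is nonnegative, and on $\{|\mu_{ji}|>h\}$ it is at least a positive multiple of $\mu_{ji}^2$. Hence $\sum_j\bar{\mathbb E}[\mu_{ji}^2\mathbf 1\{|\mu_{ji}|>h\}]\to0$ for each $h>0$. The same then holds for some sequence $h\to0$. Take $\theta_{ji}=\mu_{ji}\mathbf 1\{|\mu_{ji}|\le h\}$. Then $e_j\le R_j-\frac12\bar{\mathbb E}\theta_{ji}^2$, and (5) follows.

In both cases, apply Theorem 3 and put $\gamma_j=\Theta_j^2$. The second inequality in (a) follows from Jensen's inequality and the continuity of $\underline{\mathrm{mmse}}$.

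We also verify the equivalence stated before the theorem. Under (ii), the variational formula for relative entropy gives $I(X;\hat X)\ge\mathbb E[X\hat X-\hat X^2/2]$. Together with the Gaussian upper bound on the RDF, this yields

$$\frac{1-D}2\le R_X(D)\le\frac12\ln\frac1D.$$

For an incremental family, $R_X(D_j)-(1-D_j)/2$ is thus $O(R_j^2)$, and these terms sum to $o(1)$.

**Part (b).** Use $Y_j=\sqrt{\gamma_j}X+N_j$, with the gains as the time-sharing variable. Let $\tau\to0$ be a positive bound on all $\sqrt{\gamma_j}$, and let $f$ clip its argument to $[-\tau^{-1/2},\tau^{-1/2}]$. The side estimator $\sqrt{\gamma_j}f(Y_j)$ has amplitude at most $\sqrt\tau$.

The function $u\mapsto\mathbb Ef(u+N)$ vanishes at $0$ and has derivative $\mathbb P(|u+N|<\tau^{-1/2})$. Hence, uniformly in $\gamma\le\tau^2$,

$$\mathbb E[Xf(\sqrt\gamma X+N)]\ge\sqrt\gamma\,\mathbb E\big[X^2\mathbf 1\{\tau|X|+|N|<\tau^{-1/2}\}\big]=\sqrt\gamma\,(1-o(1)).$$

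Also $\mathbb Ef(\sqrt\gamma X+N)^2\le1+\gamma$. The side MSE is thus at most $1-(1-o(1))\mathbb E\gamma_j$. For each larger set $A$, choose a bounded continuous estimator whose MSE is within $\delta=o(1/K)$ of $\mathbb E\,\mathrm{mmse}(\gamma_A)$.

For each fixed $\nu$, replace $X$ by its conditional mean $\tilde X$ on a fine finite partition, and quantize the outputs $\sqrt{\gamma_j}\tilde X+N_j$ finely. The finitely many MSEs change arbitrarily little, and the conditional mutual informations are at most $\mathbb E\gamma_j/2$. Apply Theorem 1. The code depends on the source only through $\tilde X$, so returning to $X$ adds exactly $\mathbb E(X-\tilde X)^2$ to each MSE.

We obtain a family that satisfies (i) and the claimed bounds on $D_A^*$, with

$$R_j\le\tfrac12\mathbb E\gamma_j+\delta,\qquad1-D_j\ge(1-o(1))\mathbb E\gamma_j-\delta.$$

Inequality (21) uses only (i), and gives $1-D_j\le2(1+\varepsilon)R_j$. These three inequalities imply (8) and $\sum_j|\mathbb E\gamma_j-2R_j|\to0$.

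For the final assertion, take $\gamma_j=\gamma/K$, where $\gamma$ takes two values, has mean $2R$, and nearly attains the convex envelope. Let $K\to\infty$ and pass to a diagonal sequence. ∎

### Proof of Theorem 5

Put $\delta_j=1-2D_j$, $\lambda_j=\operatorname{artanh}\delta_j$ and $\theta_{ji}=\lambda_j\hat X_{ji}$. Here $\Lambda=\ln\cosh$. With $h_b$ the binary entropy function,

$$\bar{\mathbb E}[\theta_{ji}X_i-\Lambda(\theta_{ji})]=\lambda_j\delta_j-\ln\cosh\lambda_j=\ln2-h_b(D_j)=R_X(D_j).$$

The total defect is thus exactly (1). Since $R_X(D_j)\le R_j\to0$ uniformly in $j$, we have $\max_j\lambda_j\to0$ and $\lambda_j^2=2R_X(D_j)(1+o(1))$. So (5) holds. The sum $\sum_{j\in A}\Theta_j^2=\sum_{j\in A}\lambda_j^2$ is deterministic and equals $2R_A+o(1)$, uniformly in $A$. Since $\rho(\gamma)=Q(\sqrt\gamma)$, Theorem 3 gives the lower bound.

For achievability, choose $D_j$ so that $R_X(D_j)$ is the prescribed rate. Apply Theorem 1 with tolerance $o(1/K)$ to independent binary symmetric test channels of crossover probabilities $D_j$. Then (1) vanishes, and the rates are as prescribed up to $o(1)$ in total.

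Decode a set $A$ by the sign of $\sum_{j\in A}\delta_jY_j$, or by a constant if that is better. Given $X=1$, this sum has mean $s=\sum_{j\in A}\delta_j^2=2R_A+o(1)$ and variance $s(1-o(1))$. Its terms are independent and uniformly small. The case $X=-1$ is symmetric.

Along any sequence of subsets with $s\to s_0>0$, Lindeberg's theorem shows that the error probability tends to $Q(\sqrt{s_0})$. If $s\to0$, the constant decision gives $Q(0)=\frac12$. Every sequence of subsets has a subsequence of one of these two kinds, so the bound is met uniformly in $A$. ∎
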